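# Locating a Faint Source among Loud Ones Can Take Feedback or Polynomially Many Bits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressive localization rests on the hope that each sensor can, on its own, shrink its recording to a message whose length barely depends on the bandwidth. We prove that this can fail when the source powers are very unequal. Let $T$ be the number of recorded frequencies. For every fixed planar network of at least three sensors in free space, we exhibit a scene with three loud Gaussian sources and one faint tone, whose energies span a range of order $T^2$. Detecting the tone in one round requires messages of $\Omega(T^{1/3}/\log T)$ bits, even if its energy exceeds that of the noise by any fixed factor. The bound holds for arbitrary nonlinear encoders with shared randomness, and for a decoder that holds one raw recording.

We then show that feedback removes the obstacle. Suppose that the sources lie on a grid whose steering matrices are restricted isometries, and that each source exceeds the total noise energy by a large enough constant factor. Then $r$ rounds locate $K$ sources with arbitrary waveforms and energy range $L$, using $KQL^{1/r}$ bits from each of $Q$ sensors, up to logarithmic factors. Both of our bounds apply to a suitable bearing-estimation array, on which feedback reduces communication exponentially.

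**Keywords:** localization, sensor networks, compressive sensing, model order selection, communication lower bounds, feedback.

## 1. INTRODUCTION

A sensor network needs only a few numbers to describe where its sources are, but it must extract them from long recordings held at different nodes. Cevher, Boufounos, Baraniuk, Gilbert and Strauss [5] proposed that each sensor transmit a short random projection of its recording. A node then combines these messages with its own raw data to approximate the Bayesian estimate of the number and positions of the sources. The waveforms need not be sparse, and the proposed message length is governed by the number of sources and the size of the location grid.

Whether messages of this length can preserve the Bayesian decision was not settled there. Unequal source powers are a natural point of concern: in one experiment of [5], a node misses the weaker of two targets. One might hope to cure this with a better projection, quantizer or decoder.

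This paper shows that no such change is enough once the dynamic range is large. We prove that (*i*) in certain four-source scenes, every one-round scheme needs polynomially many bits; (*ii*) on incoherent grids, with sources above the noise, one round of short messages suffices at moderate dynamic range; and (*iii*) under the same assumptions, feedback makes the cost polylogarithmic in the dynamic range.

We state the lower bound in Sect. 4. Its proof must exploit the sensors' ignorance of one source position, since one number per sensor can suffice when they know it. We give the feedback protocol in Sect. 5 and compare the two on one array in Sect. 6. Proofs are in the appendices.

**Prior Work.** Compression for time-delay estimation is studied in [12, 17], and [16] derives Cramér–Rao bounds for localization after rate–distortion coding. These works concern a single source. For estimating a Gaussian correlation, interaction does not improve the minimax rate [10].

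The closest algorithmic problem is to sketch two strings so that they can be compared under every cyclic shift [1, 9]. There, a lower bound for linear homomorphic sketches [1] was bypassed by nonlinear ones [9]. A bound for random projections alone would therefore not answer our question. We know of no earlier exponential gap between one-round and interactive localization with unrestricted encoders.

Several ingredients are borrowed. Planting a spike in a random coordinate is standard in communication complexity [3]. Lemma 1 consists of Gaussian level-one and level-two inequalities in the style of [15], and its first part is essentially the Fisher information bound of [4]. Lemma 2 uses a classical covariance identity [11] in place of Meyer's inequality for the Gaussian divergence [14]. Our protocol combines precision sampling [2], threshold sampling [8] and interference cancellation [7]. The main new step is the masking argument behind Theorem 2.

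## 2. SPARSE RECOVERY BACKGROUND

A matrix $A$ has the restricted isometry property (RIP) of order $s$ if
$$0.9\|y\|^2\le\|Ay\|^2\le1.1\|y\|^2$$
for every $s$-sparse $y$. Our protocol uses two published results.

**CoSaMP [13].** Let $A$ have the RIP of order $4K$, and let $y$ be $K$-sparse. Given $Ay+e$, the algorithm returns after $i$ polynomial-time iterations an estimate with error at most $2^{-i}\|y\|+15\|e\|$. It need not know $\|e\|$.

**CountSketch [6].** There is a random matrix with entries in $\{0,\pm1\}$ and $O(\epsilon^{-1}\log(d/\delta))$ rows with the following property. For each fixed $v\in\mathbb R^d$, with probability at least $1-\delta$, the measurements give every entry of $v$ to within $\sqrt\epsilon\|v\|$. Each estimate is a median of signed measurements. Perturbing every measurement by at most $\rho$ thus changes it by at most $\rho$. We treat complex vectors as real vectors of twice the length.

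## 3. LOCALIZATION FROM SHORT MESSAGES

### 3.1 Model and notation

We use the frequency-domain model of [5], with propagation speed one. The observation window has duration $D$, and the recorded frequencies are $\omega_j=2\pi j/D$ for $j=1,\dots,T$. Products and quotients of vectors are entrywise, and $e_j$ is the $j$-th coordinate vector.

If the source at $x_k$ emits $Y_k\in\mathbb C^T$, the sensor at $s_q$ records
$$Z_q=\sum_k a_q(x_k)Y_k+E_q,\qquad a_q(x)_j=\frac{e^{-i\omega_jd_q(x)}}{d_q(x)},\tag{1}$$
where $d_q(x)=\|x-s_q\|$ and $E_q$ is noise. A $\mathcal{CN}(0,V)$ vector has independent centered circular complex Gaussian entries of variance $V$.

### 3.2 Protocols

In a *one-round protocol with $b$ bits*, each sensor sends a message $M_q(Z_q)\in\{0,1\}^b$ to a decoder. The maps $M_q$ are arbitrary measurable functions. They may depend on the network, on the prior and on a shared random seed.

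In an *$r$-round protocol*, the decoder may broadcast to the sensors between rounds. Later messages may depend on these broadcasts.

## 4. THE PRICE OF INDEPENDENT COMPRESSION

### 4.1 A hard model selection problem

Consider the following scene, in which all random choices are independent.

- Two *masking sources* at known points $x_1,x_2$ emit $\mathcal{CN}(0,V)$ waveforms $W_1,W_2$.
- A third source, at a uniformly random point $\theta$ of a disc $\Theta$, emits a $\mathcal{CN}(0,1)$ waveform $Y$.
- A fourth source at $x_4$ emits $\iota e_J$. Here $J$ is a uniformly random frequency, and $\iota\in\{0,1\}$ is to be determined.
- Each sensor has $\mathcal{CN}(0,1/(\Lambda T))$ noise, where $\Lambda\ge1$.

When present, the fourth source has $\Lambda$ times the expected noise energy of a whole recording.

**THEOREM 1.** *Fix $D$ and distinct sensor positions $s_0,\dots,s_Q$ in the plane, with $Q\ge2$. There are points $x_1,x_2$ and a disc $\Theta$ such that, for every $x_4$ other than a sensor position, there are constants $c,C>0$ with the following property.*

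*Let $T\ge2$ and $V\ge CT$. Suppose that sensors $1,\dots,Q$ run a one-round protocol with*
$$1\le b\le \frac{c\,(T/\Lambda)^{1/3}}{\log T}.$$
*Give the decoder their messages, the raw recording $Z_0$, and the values of $\theta$ and $J$. The laws of its input under $\iota=0$ and $\iota=1$ are at total variation distance at most $1/4$.*

With equal priors, the decoder therefore miscounts the sources with probability at least $3/8$.

The failure is caused by compression. If $Q\ge3$, the proof allows us to place $x_1,x_2,\Theta,x_4$ close to $s_0,s_1,s_2,s_3$, respectively. The $4\times4$ mixing matrix of these sensors is then diagonally dominant, with a uniformly bounded inverse. Let $(\rho_{qj})_q$ be the last row of this inverse at frequency $j$. Then
$$\sum_{q=0}^3\sum_j\rho_{qj}Z_{qj}=\iota+\text{Gaussian noise of variance }O(1/\Lambda).\tag{2}$$
For large fixed $\Lambda$, sensors that knew $\theta$ could settle the question by sending one $O(\log T)$-bit number each.

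### 4.2 A general lower bound

Theorem 1 follows from a statement that does not refer to geometry. Let $n,Q\ge2$ and $0<\eta\le1$. Consider recordings in $\mathbb C^n$ of the form
$$Z_q=a_qW_1+a'_qW_2+g_q(\theta)Y+\iota\,t_qe_J+\eta G_q,\qquad q=1,\dots,Q.\tag{3}$$
Here $W_1,W_2$ are $\mathcal{CN}(0,V)$, the vectors $Y,G_q$ are $\mathcal{CN}(0,1)$, $J$ is uniform, and $\theta$ is any random parameter. All of these are independent. The vectors $a_q,a'_q,t_q$ are fixed. We assume the following for all $p\ne q$.

**(A1) Bounded gains.** The entries of $a_q,a'_q,g_q(\theta)$ have modulus in $[1,\kappa]$. Those of $t_q$ have modulus at most $\kappa$.

**(A2) Pairwise masking.** For every $j$, the matrix $\begin{pmatrix}a_{pj}&a'_{pj}\\a_{qj}&a'_{qj}\end{pmatrix}$ has smallest singular value at least $\gamma>0$.

**(A3) Delay spread.** For every $v\in\mathbb C^n$,
$$\mathbb E_\theta\Big|\sum_jv_j\,\frac{g_q(\theta)_j}{g_p(\theta)_j}\Big|^2\le\kappa\|v\|^2 .$$

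**THEOREM 2.** *Assume (A1)–(A3). There is $C=C(\kappa)$ such that the following holds whenever $V\ge Cn(Q^2+\gamma^{-2})$. For every one-round protocol with $b\ge1$ bits, the laws of $(M_1,\dots,M_Q,W_1,W_2,\theta,J)$ under $\iota=0$ and $\iota=1$, given any value of the seed, are at total variation distance at most*
$$\frac18+CQ^3\,\frac{b\log(2/\eta)}{\sqrt n}\Big(1+\frac{\sqrt b}{\eta\sqrt n}\Big).\tag{4}$$

The proof switches the tone on at one sensor at a time. A short message is sensitive to few directions in signal space, and to expose the tone the sensors must align these directions as in (2). The masking sources prevent any two sensors from adapting their directions to $\theta$. Averaged over $\theta$, the decoder's response to the other messages is then a slowly varying function of the third waveform. Lemma 2 shows that such a function cannot help to detect a change in one random coordinate.

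## 5. EXPLOITING FEEDBACK

Now let the sources lie on a grid of $N$ locations. Write the network data at frequency $j$ as
$$Z^j=A_jY^j+E^j,\qquad A_j\in\mathbb C^{Q\times N}.$$
The waveform at location $k$ is $Y_k=(Y^j_k)_j$. Call a scene *$(K,L)$-admissible* if

- at most $K$ waveforms are nonzero;
- each nonzero waveform satisfies $1\le\|Y_k\|^2\le L$;
- $\sum_j\|E^j\|^2\le c_0$, where $c_0=10^{-5}$.

The waveforms and the noise are otherwise arbitrary. In particular, the sources may be coherent.

**THEOREM 3.** *Suppose that every $A_j$ has the RIP of order $5K$. For each integer $1\le r\le\log_2L$, there is a polynomial-time $r$-round protocol that returns the exact set of source locations with probability at least $0.9$ on each $(K,L)$-admissible scene. Each sensor sends*
$$KQL^{1/r}\,\mathrm{polylog}(KQTL)$$
*bits, which are rounded linear measurements of its recording. The decoder broadcasts only the locations it has found.*

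For $r=1$ the measurements are non-adaptive, and no node needs a raw recording. Figure 1 gives the protocol. It scores a nonnegative sequence $y$ by
$$\Sigma(y)=\sum_j\max(y_j^2,\beta)\,\mathbf 1\{y_j^2\ge\beta U_j\}.\tag{5}$$

```
             Algorithm: Cancel and Sample

Inputs:  K, L, r and the matrices A_1,...,A_T
Output:  set S of source locations

S = empty set
For each round i = 1,...,r {
   lambda = L^(1-i/r),  beta = lambda/(C log(2Kr))
   draw shared independent U_j = max(1/T, uniform[0,1])
   P_j = projection orthogonal to the columns of A_j in S
   sensors: sketch their shares of (P_j Z^j/sqrt(U_j))_j
   decoder: add the sketches and estimate each P_j Z^j,
            run CoSaMP at each frequency to obtain Yhat,
            add k to S if Sigma(|Yhat_k|) >= lambda/10,
            broadcast the new locations.   }
```

**Figure 1: The feedback protocol.**

## 6. SPECIAL CASE: BEARING ESTIMATION

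Let $N$ be prime and $T=N-1$. Place the sensors on a line at positions $Ds_q$, where $s_q\in\{0,\dots,N-1\}$. Let the far-field sources have direction cosines $k/N$ for $k=0,\dots,N-1$. The normalized steering matrices are
$$(A_j)_{qk}=Q^{-1/2}e^{-2\pi i\,js_qk/N}.\tag{6}$$

**COROLLARY 1.** *For every large prime $N$ there is an array (6) with $Q=O(\log N)$ such that the following holds for $2\le L\le N^2$. Consider locating all sources of every $(4,L)$-admissible scene with probability at least $0.9$.*

1. *In one round, the optimal message length lies between $L^{1/6}/\mathrm{polylog}\,N$ and $L\,\mathrm{polylog}\,N$ bits.*
2. *In $\lfloor\log_2L\rfloor$ rounds, $\mathrm{polylog}\,N$ bits per sensor suffice.*

At $L=N^2$, feedback reduces the cost from at least $N^{1/3}/\mathrm{polylog}\,N$ to $\mathrm{polylog}\,N$.

## 7. CONCLUSIONS

Spatial sparsity and incoherence alone do not guarantee localization from short, independently formed messages. Dynamic range is a further parameter. On the array of Sect. 6, its cost is polynomial in one round and polylogarithmic with feedback.

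The exponents $1/6$ and $1$ in Corollary 1 do not match. Our lower bound uses three loud sources, and we prove none for two or more rounds. Determining the exact tradeoff between rounds and dynamic range remains open.

## 8. REFERENCES

[1] A. Andoni, A. Goldberger, A. McGregor, and E. Porat. Homomorphic fingerprints under misalignments: sketching edit and shift distances. In *STOC*, 2013.

[2] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.

[4] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21, 2020.

[5] V. Cevher, P. Boufounos, R. G. Baraniuk, A. C. Gilbert, and M. J. Strauss. Near-optimal Bayesian localization via incoherence and sparsity. In *IPSN*, 2009.

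[6] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[7] M. A. Davenport, P. T. Boufounos, M. B. Wakin, and R. G. Baraniuk. Signal processing with compressive measurements. *IEEE J. Sel. Topics Signal Process.*, 4(2), 2010.

[8] N. Duffield, C. Lund, and M. Thorup. Learn more, sample less: control of volume and variance in network measurement. *IEEE Trans. Inf. Theory*, 51(5), 2005.

[9] S. Golan, T. Kociumaka, T. Kopelowitz, E. Porat, and P. Uznański. Improved circular $k$-mismatch sketches. arXiv:2006.13673, 2020.

[10] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[11] C. Houdré and V. Pérez-Abreu. Covariance identities and inequalities for functionals on Wiener and Poisson spaces. *Ann. Probab.*, 23(1), 1995.

[12] H. Jiang, B. Mathews, and P. Wilford. Sound localization using compressive sensing. arXiv:1302.7070, 2013.

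[13] D. Needell and J. A. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.*, 26(3), 2009.

[14] D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2nd edition, 2006.

[15] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2), 1996.

[16] A. Weiss. On the suboptimality of rate–distortion-optimal compression: fundamental accuracy limits for distributed localization. arXiv:2603.23006, 2026.

[17] A. Weiss, Y. Kochman, and G. W. Wornell. A joint data compression and time-delay estimation method for distributed systems via extremum encoding. arXiv:2404.09244, 2024.

## Appendix A: Proof of the Lower Bounds

Until the proof of Theorem 1, constants $C$ depend only on $\kappa$. Gradients and Hessians refer to the real coordinates of $\mathbb C^n$, and $G$ is a $\mathcal{CN}(0,1)$ vector. We use three elementary Gaussian facts.

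- **(G1)** Shifting a $\mathcal{CN}(0,V)$ vector by $y$ changes its law by at most $\|y\|/\sqrt V$ in total variation.
- **(G2)** Let $m$ have independent circular Gaussian entries with arbitrary means and variances at least $V_0$. Then $\mathbb E\psi(m+y)\le e^{\|y\|^2/V_0}(\mathbb E\psi(m)^2)^{1/2}$. This is Cauchy–Schwarz applied to the likelihood ratio.
- **(G3)** $\Pr(\|G\|^2>4n)\le e^{-n}$. The same holds if the variances are at most one.

For a map $M$ with at most $2^b$ values, where $b\ge1$, put
$$f^\sigma_\mu(u)=\Pr\big(M(u+\sigma G)=\mu\big).$$

**LEMMA 1.** *For every $u$ and $\sigma>0$ there is a positive semidefinite Hermitian matrix $B(u)$, of trace at most $b$, such that for every direction $\xi\in\mathbb C^n$,*
$$\sum_\mu|\partial_\xi f^\sigma_\mu(u)|\le\frac2\sigma\big(\xi^*B(u)\xi\big)^{1/2}.\tag{7}$$
*Moreover,*
$$\sum_\mu\|\nabla f^\sigma_\mu(u)\|\le\frac{2\sqrt b}\sigma,\qquad\sum_\mu\|\nabla^2f^\sigma_\mu(u)\|_F\le\frac{16b}{\sigma^2}.\tag{8}$$

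PROOF. Write $p_\mu=f^\sigma_\mu(u)$, and let $\mathbb E_\mu$ denote expectation given $M(u+\sigma G)=\mu$. Messages of probability zero can be ignored. The entropy $\sum_\mu p_\mu\ln(1/p_\mu)$ is at most $b$. For any real random variable $S$, Jensen's inequality gives
$$\mathbb E_\mu S\le\ln(1/p_\mu)+\ln\mathbb Ee^S.\tag{9}$$

Let $v_\mu=\mathbb E_\mu G$. Taking $S=2\,\mathrm{Re}(v_\mu^*G)$ yields $\|v_\mu\|^2\le\ln(1/p_\mu)$. Differentiating the Gaussian density gives
$$\partial_\xi f^\sigma_\mu(u)=\frac{2p_\mu}\sigma\,\mathrm{Re}(v_\mu^*\xi).$$
Set $B(u)=\sum_\mu p_\mu v_\mu v_\mu^*$. Cauchy–Schwarz now proves (7) and the first part of (8).

Next regard $g=\sqrt2G$ as a real standard Gaussian vector. Then
$$\nabla^2f^\sigma_\mu(u)=\frac{2p_\mu}{\sigma^2}\,\mathbb E_\mu(gg^{\mathsf T}-I).$$
For a symmetric $H$ with $\|H\|_F=1$, take $S=(g^{\mathsf T}Hg-\operatorname{tr}H)/4$. Diagonalizing $H$ shows that $\ln\mathbb Ee^S\le1/8$. By (9),
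$$\|\mathbb E_\mu(gg^{\mathsf T}-I)\|_F\le4\big(1+\ln(1/p_\mu)\big).$$
Summing over $\mu$ finishes the proof. □

The next lemma says that a short message cannot reveal a shift of one random coordinate to any test that depends slowly on the unshifted input.

**LEMMA 2.** *Let $X$ be a $\mathcal{CN}(0,1)$ vector in $\mathbb C^n$. Let $\Omega\subseteq\{1,\dots,n\}$, $|t_j|\le\kappa$ and $0<\eta,\delta\le1$. Suppose that each $F_{\mu j}:\mathbb C^n\to[0,1]$ is $\Gamma$-Lipschitz in the coordinates in $\Omega$, jointly in the Euclidean norm, when the other coordinates are fixed. Then*
$$\Big|\frac1n\sum_{j\in\Omega}\sum_\mu\mathbb E\big[\big(f^\eta_\mu(X+t_je_j)-f^\eta_\mu(X)\big)F_{\mu j}(X)\big]\Big|\le\delta+\frac{C(1+\Gamma)\,b\log(2/\eta)}{\sqrt{\delta n}}.$$

PROOF. Condition on the coordinates outside $\Omega$ of both $X$ and the noise $G$ that defines $f^\eta_\mu$. We may then work on $\mathbb C^\Omega$.

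*Truncation.* Let $\rho=\sqrt{\ln(1/\delta)}$ and $\chi(z)=\min\{1,(\rho+1-|z|)_+\}$. For each $j$, the sum over $\mu$ inside the expectation lies in $[-1,1]$. Since $\Pr(|X_j|>\rho)=\delta$, inserting the factor $\chi(X_j)$ changes the average by at most $\delta$.

*Reduction to a vector field.* Write the difference of the two values of $f^\eta_\mu$ as the integral of its derivative along $X+\alpha t_je_j$, for $0\le\alpha\le1$. In the $j$-th term, substitute $X$ for $X+\alpha t_je_j$. The truncated average becomes
$$\frac1n\int_0^1\sum_\mu\mathbb E\big\langle\nabla f^\eta_\mu(X),u_{\mu,\alpha}(X)\big\rangle\,d\alpha,\tag{10}$$
where the $j$-th complex coordinate of $u_{\mu,\alpha}(x)$ is
$$t_j\,e^{|x_j|^2-|x_j-\alpha t_j|^2}\,\chi(x_j-\alpha t_j)\,F_{\mu j}(x-\alpha t_je_j).$$
On the support of the cutoff, the exponential is at most $e^{2\kappa(\rho+1)+\kappa^2}\le C\delta^{-1/2}$. Its logarithm has gradient of norm at most $2\kappa$. Each coordinate of $u_{\mu,\alpha}$ is therefore bounded by $C\delta^{-1/2}$ and is $C(1+\Gamma)\delta^{-1/2}$-Lipschitz. Hence, almost everywhere,
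$$\|u_{\mu,\alpha}\|\le R,\qquad\|\nabla u_{\mu,\alpha}\|_F\le R,\qquad R=C(1+\Gamma)\sqrt{n/\delta}.$$

*Interpolation.* Let $\mathcal P_s\phi(x)=\mathbb E\phi(x+\sqrt sG)$. For bounded Lipschitz $\phi,\psi$, differentiating $\mathcal P_{1-s}(\mathcal P_s\phi\cdot\mathcal P_s\psi)(0)$ in $s$ gives
$$\mathbb E\phi\psi=\mathbb E\phi\,\mathbb E\psi+\frac12\int_0^1\mathbb E\big\langle\nabla\mathcal P_s\phi,\mathcal P_s\nabla\psi\big\rangle(\sqrt{1-s}\,X)\,ds.$$
Apply this to each real coordinate of $\nabla f^\eta_\mu$ and $u_{\mu,\alpha}$. Since $\mathcal P_sf^\eta_\mu=f_\mu^{\sqrt{\eta^2+s}}$, the bounds (8) give
$$\Big|\sum_\mu\mathbb E\langle\nabla f^\eta_\mu,u_{\mu,\alpha}\rangle\Big|\le2R\sqrt b+\int_0^1\frac{8Rb}{\eta^2+s}\,ds\le CRb\log(2/\eta).$$
Substituting in (10) proves the lemma. □

**PROOF OF THEOREM 2.** Fix the seed and a test of $(M_1,\dots,M_Q,W_1,W_2,\theta,J)$. Let $\pi_p$ be its acceptance probability when the tone is present at sensors $1,\dots,p$ and absent at the others. We must bound $|\pi_Q-\pi_0|$. Put $\delta=1/(24Q)$ and fix $p\ge1$. We bound $|\pi_p-\pi_{p-1}|$.

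*Step 1: isolate the input of sensor $p$.* By (A1) we may write
$$Y=X/g_p(\theta)+Y'.$$
Here $X$ is $\mathcal{CN}(0,1)$ and independent of $(\theta,Y')$. Given $\theta$, the entries of $Y'$ are independent centered Gaussians with variances $1-|g_p(\theta)_j|^{-2}$.

We modify both experiments in two ways. First, replace $Y'$ by zero when $\|Y'\|>2\sqrt n$. Second, replace the first masking waveform everywhere by $W_1-g_p(\theta)Y'/a_p$. By (G3) and (G1), this changes $\pi_p-\pi_{p-1}$ by at most
$$2e^{-n}+2\kappa\sqrt{n/V}\le2e^{-n}+\delta.$$

Put $m_q=a_qW_1+a'_qW_2$ and $h_q=g_q(\theta)/g_p(\theta)$. Sensor $p$ now records $m_p+X+\eta G_p$, with or without $t_pe_J$. In both experiments, every other sensor records
$$Z_q=m_q+h_qX+y_q+\eta G_q,$$
where $y_q$ is a function of $(\theta,Y',J)$ and $\|y_q\|\le C\sqrt n$. The test depends on $X$ only through the messages.

Condition on $m_p$ from now on. This does not change the law of $(X,\theta,Y',J)$, which remains independent of $(W_1,W_2)$. By (A2), each $m_q$ with $q\ne p$ still has independent Gaussian entries of variance at least $\gamma^2V$.

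*Step 2: the test depends slowly on $X$.* Let $F_{\mu j}(x)$ be the acceptance probability given $X=x$ and $J=j$, when the message of sensor $p$ is replaced by $\mu$. This function is the same in both experiments.

For $q\ne p$, let $B_q(u)$ be the matrix of Lemma 1 for the encoder $M_q$ and $\sigma=\eta$. Define
$$\bar B_q=\mathbb E[B_q(m_q)\mid m_p].$$
This matrix has trace at most $b$. Crucially, it does not depend on $\theta$, $x$ or $j$.

Given everything except the sensor noises, the messages are independent. The product rule and (7) therefore give
$$|\partial_\xi F_{\mu j}(x)|\le\frac2\eta\sum_{q\ne p}\mathbb E\Big[\big((h_q\xi)^*B_q(m_q+h_qx+y_q)(h_q\xi)\big)^{1/2}\Big].$$
Suppose that $\|x\|\le2\sqrt n$. Then $\|h_qx+y_q\|^2\le Cn\le\gamma^2V$. Apply (G2) to $m_q$ with $(\theta,Y')$ fixed, and then apply Jensen's inequality. This gives
$$|\partial_\xi F_{\mu j}(x)|\le\frac{2e}\eta\sum_{q\ne p}\Big(\mathbb E_\theta\,(h_q\xi)^*\bar B_q(h_q\xi)\Big)^{1/2}.$$
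Write $\bar B_q$ as a sum of matrices $vv^*$, and apply (A3) to each vector $\bar v\xi$. We obtain
$$\mathbb E_\theta\,(h_q\xi)^*\bar B_q(h_q\xi)\le\kappa\sum_l(\bar B_q)_{ll}|\xi_l|^2 .$$
Set $w_l=\sum_{q\ne p}(\bar B_q)_{ll}$, so that $\sum_lw_l\le Qb$. By Cauchy–Schwarz,
$$|\partial_\xi F_{\mu j}(x)|\le\frac{C\sqrt Q}\eta\Big(\sum_lw_l|\xi_l|^2\Big)^{1/2}.$$

Let $\Omega=\{l:w_l\le Qb/(\delta n)\}$. At most $\delta n$ indices lie outside $\Omega$. On the ball $\|x\|\le2\sqrt n$, every $F_{\mu j}$ is Lipschitz in the coordinates in $\Omega$, with constant
$$\Gamma=\frac{CQ\sqrt b}{\eta\sqrt{\delta n}}.$$
We now redefine $F_{\mu j}$ outside the ball. For each value of the coordinates outside $\Omega$, compose it with the nearest-point projection onto the corresponding slice of the ball. Use zero if the slice is empty. The Lipschitz bound then holds everywhere, and by (G3) the difference of acceptance probabilities changes by at most $e^{-n}$.

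*Step 3: apply Lemma 2.* Let $f^\eta_\mu$ correspond to the encoder $x\mapsto M_p(m_p+x)$. The difference of acceptance probabilities is
$$\frac1n\sum_j\sum_\mu\mathbb E\big[\big(f^\eta_\mu(X+t_{pj}e_j)-f^\eta_\mu(X)\big)F_{\mu j}(X)\big].$$
The indices outside $\Omega$ contribute at most $\delta$, and Lemma 2 bounds the rest. Averaging over $m_p$ and collecting the errors gives
$$|\pi_p-\pi_{p-1}|\le3\delta+3e^{-n}+\frac{C(1+\Gamma)\,b\log(2/\eta)}{\sqrt{\delta n}}.$$
Summing over $p$ gives (4). □

**PROOF OF THEOREM 1.** Constants may now depend on the geometry and on $D$, but not on $T$, $\Lambda$, $V$ or $b$.

*Choice of positions.* Take a point that lies on no line through two sensors. At this point the gradients of $d_0,\dots,d_Q$ are distinct unit vectors, so any three of them are affinely independent. Choose a closed disc $\Theta$ around it, so small that
$$\theta\mapsto\big(d_q(\theta)-d_p(\theta),\ d_0(\theta)-d_p(\theta)\big)\tag{11}$$
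is a diffeomorphism near $\Theta$ for all distinct $p,q\ge1$. The pair (11), reduced modulo $D$, then has a bounded density on the torus.

Choose $x_1\ne s_0$ so close to $s_0$ that the entries of
$$\epsilon_q=\frac{a_q(x_1)\,a_0(\theta)}{a_0(x_1)\,a_q(\theta)}$$
have modulus at most $1/2$ for all $q\ge1$ and $\theta\in\Theta$. Finally choose $x_2$ away from the sensors and off the finitely many circles and lines
$$d_p(x)/d_q(x)=d_p(x_1)/d_q(x_1),\qquad p\ne q.$$

*Removing the raw recording.* Put
$$\widetilde W_1=W_1+\frac{a_0(\theta)Y+\iota\,a_0(x_4)e_J}{a_0(x_1)}.$$
By (G1), treating $\widetilde W_1$ as an independent $\mathcal{CN}(0,V)$ vector costs at most $C\sqrt{T/V}$ in total variation. This is at most $1/32$ under each hypothesis if $V/T$ is large enough.

Now $Z_0$ is a function of $\widetilde W_1$, $W_2$ and independent noise. The other recordings have the form (3), with $\widetilde W_1$ in place of $W_1$ and
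$$a_q=a_q(x_1),\quad a'_q=a_q(x_2),\quad g_q=a_q(\theta)(1-\epsilon_q),\quad t_q=a_q(x_4)-\frac{a_q(x_1)a_0(x_4)}{a_0(x_1)}.$$

*Checking the assumptions.* Multiplying all recordings by a constant gives (A1). In the determinant of (A2), the two products have different moduli by the choice of $x_2$, and these moduli do not depend on $j$. So (A2) holds with a constant $\gamma$.

For (A3), expand
$$\frac{g_q}{g_p}=\frac{a_q(\theta)}{a_p(\theta)}\sum_{k\ge0}\big(\epsilon_p^k-\epsilon_q\epsilon_p^k\big).$$
Each term of index $k$ has $j$-th entry $\alpha(\theta)\zeta_je^{-i\omega_j\phi(\theta)}$. Here $|\alpha|\le C2^{-k}$, the factor $\zeta_j$ is fixed and has modulus one, and $\phi$ is either
$$(d_q-d_p)+k(d_0-d_p)\qquad\text{or}\qquad(k+1)(d_0-d_p).$$
Both are nonzero integer combinations of the coordinates of (11). Such a combination maps the uniform measure on the torus to the uniform measure on the circle. Hence $\phi\bmod D$ has a density bounded uniformly in $k$. Parseval's identity gives
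$$\mathbb E\Big|\sum_jv_j\,\alpha(\theta)\zeta_je^{-i\omega_j\phi(\theta)}\Big|^2\le C4^{-k}\|v\|^2 .$$
The triangle inequality in $L^2$ proves (A3).

*Conclusion.* Apply Theorem 2 with $n=T$ and $\eta$ a constant multiple of $(\Lambda T)^{-1/2}$. For small $c$, the hypothesis on $b$ forces $\Lambda\le T$ and $\eta\le1$. The total variation distance is at most
$$\frac1{16}+\frac18+Cb^{3/2}\sqrt{\Lambda/T}\,\log T,$$
which is at most $1/4$ for small $c$. □

## Appendix B: Correctness of Cancel and Sample

**PROOF OF THEOREM 3.** We maintain the following invariant. At the start of a round with threshold $\lambda$, the set $S$ contains only true sources, and every other source has energy at most $\lambda L^{1/r}$. This holds in the first round. We show that, except with probability $1/(10r)$, a round adds every remaining source of energy at least $\lambda$ and no empty location. The last round has $\lambda=1$, so this proves correctness.

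*Sketching.* Put $R^j=P_jZ^j$. The invariant and the RIP give $\sum_j\|R^j\|^2\le3K\lambda L^{1/r}$. The vector $v=(R^j/\sqrt{U_j})_j\in\mathbb C^{QT}$ is a sum of $Q$ shares, each a known linear function of one sensor's recording. Since $\mathbb E[1/U_j]=1+\ln T$, Markov's inequality gives
$$\|v\|^2\le300\,rK\lambda L^{1/r}(1+\ln T)$$
except with probability $1/(100r)$.

All sensors apply the same CountSketch to their shares. With $KQL^{1/r}\,\mathrm{polylog}(KQTL)$ rows, and except with further probability $1/(100r)$, the decoder obtains estimates satisfying
$$\|\widetilde R^j-R^j\|\le\sqrt{\beta U_j}/32\qquad\text{for all }j.$$
The measurements are polynomially bounded in $KQTL$, and inverse-polynomial rounding preserves this accuracy. Each therefore takes $O(\log(KQTL))$ bits. As $r\le\log_2L$, the stated communication bound follows.

*Recovery at each frequency.* The columns of $P_jA_j$ outside $S$ have the RIP of order $4K$. Indeed, the Gram matrix of any $4K$ of them is a Schur complement in the Gram matrix of at most $5K$ columns of $A_j$, so its eigenvalues lie in $[0.9,1.1]$. Put $\nu_j=32\|E^j\|$. After logarithmically many iterations, CoSaMP gives
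$$|\widehat Y^j_k-Y^j_k|\le\tfrac12\nu_j+\tfrac12\sqrt{\beta U_j}\qquad(k\notin S).\tag{12}$$

*Scoring.* Each summand of (5) is nondecreasing in $y_j$. Suppose that location $k$ is empty. If $|\widehat Y^j_k|\ge\sqrt{\beta U_j}$, then (12) forces $|\widehat Y^j_k|\le\nu_j$. Hence
$$\Sigma(|\widehat Y_k|)\le\Sigma(\nu).\tag{13}$$
Suppose instead that $k$ is a source, and put $y_j=|Y^j_k|/2$. If $y_j\ge\sqrt{\beta U_j}$, then (12) forces $\nu_j\ge y_j$ or $|\widehat Y^j_k|\ge y_j$. Hence
$$\Sigma(|\widehat Y_k|)\ge\Sigma(y)-\Sigma(\nu).\tag{14}$$

For any fixed sequence $y$, the score $\Sigma(y)$ is a constant plus a sum of independent variables with values in $\{0,\beta\}$. Its mean lies between $\|y\|^2-\beta$ and $\|y\|^2$. Also $\|\nu\|^2\le1024c_0\le\lambda/40$.

Take the constant in the definition of $\beta$ large. By Chernoff's bound, except with probability $1/(100r)$, we have $\Sigma(\nu)\le\lambda/20$, and $\Sigma(|Y_k|/2)\ge\lambda/5$ for every source of energy at least $\lambda$. By (13) and (14), the threshold $\lambda/10$ accepts all these sources and no empty location. □

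**PROOF OF COROLLARY 1.** Draw $Q=\lceil C\ln N\rceil$ independent uniform residues $s_q$. By Hoeffding's inequality and a union bound, with positive probability they are distinct and satisfy
$$\Big|\frac1Q\sum_qe^{2\pi i\,us_q/N}\Big|\le\frac1{200}\qquad\text{for all }u\not\equiv0\pmod N.$$
Fix such an array. Gershgorin's theorem shows that every $A_j$ has the RIP of order $20$. Theorem 3 gives both upper bounds.

For the lower bound, call $j$ *bad* if $j(s_p-s_q)/N$ is within $1/(4Q^2)$ of an integer for some $p\ne q$. Each pair makes at most $N/(2Q^2)$ frequencies bad, so at most $N/4$ are bad in all. Choose $n=\lfloor c\sqrt L/Q^2\rfloor$ of the remaining frequencies, and set all signals and noise to zero elsewhere. If $n$ is below a large constant, the claim follows from $b\ge1$.

Otherwise, place the masking sources at locations $0$ and $1$, the tone at location $2$, and the third source uniformly in $\{3,\dots,N-1\}$. After multiplication by $\sqrt Q$, the recordings have the form (3), and all gains have modulus one.

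The determinants in (A2) have modulus at least $Q^{-2}$, so we may take $\gamma=1/(2Q^2)$. For $\theta$ uniform modulo $N$, Parseval's identity gives (A3) with constant one. Excluding three locations costs a factor of at most two. So $\kappa=2$ is valid.

Take $V=CnQ^4$ and $\eta^2=c_0/(4n)$. For small $c$ we have $4nV\le L$, and by Gaussian concentration the scene is $(4,L)$-admissible with probability at least $0.99$ under either hypothesis. A correct protocol thus distinguishes $\iota=0$ from $\iota=1$ with advantage greater than $1/2$. Theorem 2 yields
$$Q^3b^{3/2}\log n\ge c'\sqrt n .$$
Hence $b\ge L^{1/6}/\mathrm{polylog}\,N$. □
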